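# Nearly Tight Regret Bounds for Deterministic Model-Free Control of Second-Order Systems with Unknown Time-Invariant Lipschitz Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** The suboptimal active disturbance rejection controller of Shakouri and Emami aims to bring an unknown second-order system close to an optimal solution of a quadratic cost. We determine how closely deterministic controllers can meet this aim. The dynamics is time-invariant and Lipschitz with known bounds, need not vanish at the origin, and is measured exactly along the trajectory. For scalar second-order systems, the least worst-case regret over a horizon $T$ lies between constant multiples of $\log^2T/\log\log T$ and $\log^2T$. For integrator chains of order at least two and state dimension $d\ge4$, it has order $T^{(d-2)/(d-1)}$. For $d=3$, its order is between $\sqrt T$ and $\sqrt{T\log T}$. Moreover, no deterministic controller eventually remains in a sufficiently small vicinity of an optimal solution for every scalar second-order plant in the class.

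## I. Introduction

A machine that holds an unknown load spends energy for as long as it operates. When that energy is weighed against the regulation error, the cheapest mode of operation is generally not the nominal set point. It may be another equilibrium or a periodic motion. A controller without a model has to find this mode during operation, and it pays for the search.

The price of such a search is usually measured by regret. Bounds are known for parametric plants [1]–[3] and for kernel models with noise [4], [5]. For deterministic nonparametric systems in discrete time, polynomial upper and lower bounds are given in [6], [7]. The closest of these is [6], which treats Lipschitz dynamics with a reset after every episode. These results do not cover a single continuous-time trajectory along which the dynamics is observed exactly.

That is the information supplied by the extended state observer (ESO) of an active disturbance rejection controller (ADRC) in its high-gain limit [8]. Shakouri and Emami [9] combine the ESO with a state-dependent Riccati equation to obtain a suboptimal ADRC (S-ADRC). They seek a response that converges to, and stays near, an optimal solution. Their guarantee concerns the necessary conditions of optimality and does not bound the excess cost. They also propose extensions to multi-variable and higher-order systems.

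In this letter, we bound the excess cost from both sides, for deterministic controllers and time-invariant Lipschitz plants. The S-ADRC can have linear regret. With an exact extended state, the regret for scalar second-order systems can be reduced to $O(\log^2T)$, and the exponent $2$ cannot be lowered. One more integrator, or one more channel, forces polynomial regret. The upper bounds draw on successive elimination [10], the use of cycles as the alternatives to be compared [11], and planar periodic optimization [12]. The lower bounds use the resisting-oracle principle [13], [7]. Their main new ingredient is a plant on which the controller must pay a fixed amount at each of many speeds and at each of many resolutions.

## II. Preliminaries

### A. Notations

The Euclidean norm is $\|\cdot\|$, and $\delta_D(x)$ is the distance from $x$ to a set $D$. A *loop* $\Gamma$ is a periodic trajectory, with period $|\Gamma|$ and time average $\langle\cdot\rangle_\Gamma$. Equilibria count as loops of period one. Integrals along trajectories are taken with respect to time. Positive constants $c,C$ may change from line to line. They depend only on the data $n,m,q_i,L,M,x(0)$ introduced below.

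### B. Problem statement

Consider the system
$$\dot x_i=x_{i+1}\ \ (i<n),\qquad \dot x_n=f(x)+u,\qquad y=x_1, \tag{1}$$
where $n\ge2$ and $x_i\in\mathbb R^m$. Put $d=nm$ and $a=\dot x_n$. The scalar second-order case of [9] is $d=2$.

**Assumption 1.** The unknown function $f$ belongs to the class $\mathcal F$ of $L$-Lipschitz functions with $\|f(0)\|\le M$, where $L,M>0$ are known.

This assumption replaces the rate bound of [9]. As there, $f(0)$ may be nonzero, and our lower bounds use this.

Let $q(x)=\sum_iq_i\|x_i\|^2$ with $q_i>0$, and define
$$J_T=\int_0^T\ell\,dt,\qquad \ell=q(x)+\|u\|^2=q(x)+\|a-f(x)\|^2. \tag{2}$$
A known scalar input gain and an input weight can be absorbed by scaling. Inputs are locally square integrable. All plants in $\mathcal F$ therefore have the same trajectories and differ only in their costs. Let $V_T$ be the infimum of $J_T$ from $x(0)$ when $f$ is known. The *regret* is $R_T=J_T-V_T$.

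A *controller* assigns a trajectory from $x(0)$ to each $f\in\mathcal F$, subject to one condition: if $\tilde f=f$ on the states visited under $f$ up to time $t$, then the two trajectories agree up to time $t$. Thus controllers are deterministic and may use the exact values of $x$ and $f(x)$. Every deterministic output-feedback law with unique closed-loop solutions is included.

**Problem 1.** Find the least growth of $\sup_{f\in\mathcal F}R_T$ that a controller can achieve.

We use three elementary facts. The first two follow from Hermite interpolation, and the third from $\|x\|^2+\|\dot x\|^2\le C(1+\ell)$.

- **(F1)** Any states $z,z'$ can be joined in unit time at cost at most $C(1+\|z\|^2+\|z'\|^2)$.
- **(F2)** Suppose $\|x\|,\|a\|\le C$ on an interval of length between $1/2$ and $1$. Either endpoint can be moved by a vector $e$ with $\|e\|\le C$, keeping the other fixed, at an extra cost of at most $C\|e\|$.
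- **(F3)** On a unit interval of cost $J$, we have $\sup\|x\|^2\le C(1+J)$.

## III. Results

The proposed controller compares loops from a class $\mathcal C$, defined by an integer $B$ that is fixed in Lemma 1.

- For $d\ge3$, the class contains the loops with $y^{(n)}$ Lipschitz and $\|y^{(i)}\|\le B$ for $0\le i\le n+1$.
- For $d=2$, it contains the equilibria and the simple loops with $|y|,|\dot y|,|\ddot y|\le B$. A loop is *simple* if $\dot y$ has finitely many zeros and exactly two sign changes per period.

Let $D$ be the set of states visited so far. Compute $\hat\ell$ from (2) using any member of $\mathcal F$ that agrees with $f$ on $D$. There is a constant $K\ge1$ such that
$$|\ell-\hat\ell|\le K\delta_D/(2d)$$
on all loops in $\mathcal C$. Put $\ell^\pm=\hat\ell\pm K\delta_D$.

The controller works in phases $k=1,2,\dots$, with $h=2^{-k}$ and
$$X_k=1\ \ (d=2),\qquad X_k=k2^k\ \ (d=3),\qquad X_k=2^{(d-2)k}\ \ (d\ge4).$$
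Initially all loops in $\mathcal C$ are *active*. Each phase has three steps.

1. *Tour.* Follow a trajectory, constructed in Lemma 2 or 3, after which
$$\langle\delta_D\rangle_\Gamma\le2dh\quad\text{for every active }\Gamma. \tag{3}$$
2. *Hold.* Follow an active loop $\Gamma$ for time $X_k/h$. Start at a point for which the integral of $\ell^+$ is at most $(X_k/h)\langle\ell^+\rangle_\Gamma$. Such a point exists by averaging.
3. *Eliminate.* Deactivate the loops whose value of $\langle\hat\ell\rangle$ exceeds the infimum over active loops by more than $3Kh$.

Tours and holds are joined by (F1). The planned trajectory is produced by the cancellation law $u=a-f(x)$.

### A. Attainable Regret

**Theorem 1.** *Suppose that Assumption 1 holds and that $x$ and $f(x)$ are available exactly. The proposed controller keeps $x$ and $u$ bounded, and for all $f\in\mathcal F$ and $T\ge2$,*
$$R_T\le\begin{cases}C\log^2T,&d=2,\\ C\sqrt{T\log T},&d=3,\\ CT^{(d-2)/(d-1)},&d\ge4.\end{cases}$$

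*Proof of Theorem 1.* Put $\gamma=\inf_{\Gamma\in\mathcal C}\langle\ell\rangle_\Gamma\in[0,M^2]$. The *excess* of a piece of trajectory is its cost minus $\gamma$ times its duration. We first show that the class $\mathcal C$ is large enough.

**Lemma 1.** *There is a constant $B$ such that $V_T\ge\gamma T-C$ for all $f\in\mathcal F$ and $T\ge0$.*

*Proof.* It suffices to treat positive integers $T$. Replacing $f$ by a mollification within uniform distance $\epsilon$ changes the square root of any cost by at most $\epsilon\sqrt T$. For small $\epsilon$, an optimal trajectory of the mollified plant therefore costs at most $V_T+1$ on the true plant. We bound this trajectory, writing $f$ for the mollified function.

Call an interval $[i,i+1]$ expensive if it costs more than $\|f(0)\|^2+1$. By (F3), a maximal run of $l$ expensive intervals starts at a bounded state, and it ends at a bounded state or at time $T$. By (F1) and waiting at the origin, it can be replaced at cost $C+l\|f(0)\|^2$. Optimality gives $l\le C$ and bounds the cost of the run. Hence every unit interval costs at most $C$, and $x$ is bounded.

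The maximum principle gives
$$\lambda_n=-2u,\qquad \dot\lambda_i=-\lambda_{i-1}-2q_ix_i-(\partial_{x_i}f)^\top\lambda_n,\qquad\lambda_0=0.$$
This is an observable integrator chain whose output $\lambda_n$ and forcing terms are bounded in $L^2$ on each unit interval. Thus $\lambda$ is bounded, and then so is $\dot\lambda$. It follows that $y^{(n)}=f+u$ and $y^{(n+1)}$ are bounded.

Close the trajectory in unit time by a polynomial matching derivatives up to order $n$. The resulting loop has period $T+1$, cost at most $V_T+C$, and derivatives up to order $n+1$ bounded by a constant $B$. This settles $d\ge3$.

For $d=2$, replace $y$ by a Fejér mean of high order. This preserves the bounds and adds at most one to the cost. The loop is now constant, or it has finitely many strictly monotone legs.

If there are more than two legs, take one covering the shortest interval of positions. Its two neighbors both cover this interval, in the same direction. One has zero speed at one end of the interval, and the other has zero speed at the other end. Their velocities therefore agree at some position. Cutting there splits off a simple loop and removes two legs.

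By induction, the loop splits into members of $\mathcal C$. Hence $\gamma(T+1)\le V_T+C$. ∎

Together with (F1), Lemma 1 shows that a trajectory starting at a bounded state has excess at least $-C$. By repetition, every loop has nonnegative excess, whether or not it belongs to $\mathcal C$.

After a tour, (3) gives $|\langle\ell-\hat\ell\rangle_\Gamma|\le Kh$ on active loops. By induction, elimination retains every loop with mean cost at most $\gamma+Kh$ and none with mean cost above $\gamma+5Kh$. At the start of each phase, therefore,
$$\begin{aligned}&\langle\ell\rangle_\Gamma\le\gamma+Ch,\quad\langle\delta_D\rangle_\Gamma\le Ch&&\text{for active }\Gamma,\\&\langle\ell\rangle_\Gamma>\gamma+h&&\text{for inactive }\Gamma.\end{aligned} \tag{4}$$

A tour is planned piece by piece before it is run. Let $D'$ be the union of $D$ and the pieces planned so far. A closed dyadic cube $Q\subset[-B,B]^d$ of side $s_Q\in[h,1]$ is *fresh* if it misses $D'$. A point of $[-B,B]^d$ in no fresh cube has $\delta_{D'}\le\sqrt d\,h$. A point in a maximal fresh cube has $\delta_{D'}\le Cs_Q$. A new piece that spends time $\tau_Q$ in $Q$ thus satisfies
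$$\int(\delta_{D'}-\sqrt d\,h)_+\le C\sum_{Q\text{ maximal fresh}}s_Q\tau_Q. \tag{5}$$
Every planned point will be visited. Consequently, each cube is met while fresh by at most one planned piece, over all phases.

**Lemma 2.** *For $d=2$, there are tours satisfying (3) such that the first $k$ have total excess at most $Ck^2$.*

*Proof.* Let $A\ge2$ be a power of two, to be fixed below. First plan a maximal $h/A$-separated set of active equilibria.

Then, while some active loop has $\langle\delta_{D'}\rangle>4h$, shift it to the left by less than $h$ so that $\min y\in h\mathbb Z$, and plan the shifted loop $\Gamma$. This loop is simple and has excess at most $Ch|\Gamma|$. By (5),
$$h|\Gamma|\le C\sum_Qs_Q\tau_Q. \tag{6}$$
These constants do not depend on $A$. Each step uses up a fresh square, so the planning terminates.

Consider a square $Q$ in (6), of side $s$ and at distance $js$ from the axis $x_2=0$. If $j\ge1$, monotonicity of the legs gives $\tau_Q\le1/j$.

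If $j=0$, let $z$ be the midpoint of the side of $Q$ on the axis. No planned equilibrium lies within $s/2$ of $z$. Hence $z$ was inactive in every phase $i\le k$ with $2^{-i}\le As/2$. This inequality holds for $i=k$. It must fail for $i=1$, when all loops were active. It therefore holds with equality for some $i$, and (4) shows that the equilibrium $z$ has excess $G>As/2$ per unit time.

Let $I$ run from the first to the last visit to $Q$ by the leg on that side of the axis. On $I$, we have
$$|y-z_1|\le s,\qquad \int_I|\dot y|\le s,\qquad \Big|\int_Ia\Big|\le s,$$
and
$$\ell-\gamma\ge G-2af(z)-C(s+|\dot y|).$$
The excess on $I$ is thus at least $(G-Cs)|I|-Cs$. By (F2), its endpoints can instead be joined in unit time with excess at most $G+Cs$. If $|I|\ge2$ and $A$ is large, this replacement saves at least $As|I|/8$.

The intervals of distinct maximal squares do not overlap, and the loop obtained by all these replacements has nonnegative excess. The axis squares with $|I|\ge2$ therefore contribute at most $(C/A)h|\Gamma|$ to (6). Fix $A$ so large that this term is absorbed by the left side.

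Every remaining square has $\tau_Q\le2/(j+1)$. Summing over the simple loops of the first $k$ phases, each with its own value of $h$, gives
$$\sum h|\Gamma|\le C\sum_{s=1,\,1/2,\dots,2^{-k}}\ \sum_{0\le j\le B/s}\frac1{j+1}\le Ck^2. \tag{7}$$

It remains to run the planned loops. In one phase they have at most $C/h$ distinct leftmost points, all on the axis. Visit these points from left to right. At each point, repeat one of its loops until at least one time unit has passed, using (F2) to start from the preceding point. Then run each of its loops once without modification.

The corrections cost at most $C$ in total. The tour thus has excess at most $C+C\sum h|\Gamma|$, where the sum is over its simple loops. Now apply (7). ∎

**Lemma 3.** *For $d\ge3$, there is a tour satisfying (3) with excess at most $CX_k$.*

*Proof.* Let $\Sigma$ be the part of $[-B,B]^d$ where some scalar entry of $x_2,\dots,x_n$ has modulus at most $h$. Every loop in $\mathcal C$ meets $\Sigma$.

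Take a period of length at least one, starting in $\Sigma$. Cut it repeatedly at the first visit to $\Sigma$ at least one time unit after the preceding cut. Merge a final piece shorter than one with its predecessor. The resulting *arcs* last at least one time unit and have endpoints in $\Sigma$. They avoid $\Sigma$ outside their first and last time units.

For a cube $Q$ of side $s$, choose the entry $\zeta$ of $x_2,\dots,x_n$ that maximizes $r=\min_Q|\zeta|$. This entry is the derivative of another entry of $x$.

- If $r=0$, an arc has $\tau_Q\le2+s/h\le3s/h$.
- If $r>0$, each time interval on which $\zeta\ne0$ contributes at most $s/r$ to $\tau_Q$. Since $|\ddot\zeta|\le B$, two visits to $Q$ separated by a zero of $\zeta$ are at least $c\sqrt r$ apart. Zeros occur only in the first and last time units, so $\tau_Q\le Csr^{-3/2}$.

There are at most $Cs^{-m}(j+1)^{d-m-1}$ cubes of side $s$ with $r=js$. Since $d-m\ge2$, the right side of (5), summed over any sequence of planned arcs, is at most
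$$C\sum_{s=1,\,1/2,\dots,h}\big(s^{2-d}+s^{2-m}/h\big)\le Ch^{2-d}. \tag{8}$$

We select the arcs by a probabilistic existence argument. While some active loop has $\langle\delta_{D'}\rangle>2dh$, plan one of its arcs, chosen uniformly at random. At each step, the conditional expectation of the left side of (5) is at least $h$ times that of the duration. By (8), the number $N$ of arcs and their total duration $\Theta$ satisfy
$$\mathbb EN\le\mathbb E\Theta\le Ch^{1-d}.$$
In particular, the procedure stops almost surely.

Next we join the arcs by dyadic matching, as in [14]. For a half-open dyadic cube $Q$, let $\nu_Q$ be the number of arc ends in $Q$ minus the number of arc starts. The start and end of a uniformly chosen arc of a loop have the same law, so $\nu_Q$ evolves as a martingale. At each scale $s\ge h$, it follows that $\sum_Q\mathbb E\nu_Q^2\le2\mathbb EN$. At most $Cs^{1-d}$ cubes of that scale meet $\Sigma$, so
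$$\mathbb E\sum_Q|\nu_Q|\le C(sh)^{(1-d)/2}.$$
Match ends to starts within cubes of side $h$, then $2h$, and so on up to side one. Match the remainder arbitrarily. The expected total distance is at most
$$Ch\,\mathbb EN+C\sum_ss(sh)^{(1-d)/2}\le CX_k.$$

The matching arranges the arcs into cycles. Open each cycle at a start point. Order the cycles along a path of length $Ch^{2-d}$ through the cubes of side $h$ that meet $\Sigma$. This gives one sequence of arcs whose jumps have total length $Z$, with $\mathbb EZ\le CX_k$.

Run the sequence twice. In the first run, use (F2) to absorb each jump in the first half time unit of the following arc. In the second, absorb it in the last half time unit of the preceding arc. Every planned point is visited in one of the two runs, so (3) holds.

Compute $\ell^+$ and $\gamma^-=\inf_{\text{active}}\langle\ell^-\rangle$ at the start of the phase. By (4), $\gamma-Ch\le\gamma^-\le\gamma$. The excess of the tour is at most
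$$2\sum_{\text{arcs}}\int(\ell^+-\gamma^-)+CZ+C.$$
This quantity is known to the controller, and its expectation is at most $Ch\,\mathbb E\Theta+CX_k\le CX_k$. The controller selects an outcome for which it does not exceed its expectation. ∎

By (4), the hold step has excess at most $CX_k$. All planned states and inputs are uniformly bounded.

If $T$ lies in phase $k$, the rest of that phase has excess at least $-C$. Lemmas 1–3 therefore give $R_T\le Ck^2$ for $d=2$, and $R_T\le CX_k$ for $d\ge3$. For $k\ge2$, the preceding hold gives $T\ge2^{k-1}X_{k-1}$. The three stated bounds follow. ∎

### B. Unavoidable Regret

**Theorem 2.** *Suppose that Assumption 1 holds. For all sufficiently large $T$ and every deterministic controller, even one designed for that $T$, some $f\in\mathcal F$ has*
$$R_T\ge\begin{cases}c\,\log^2T/\log\log T,&d=2,\\ c\,T^{(d-2)/(d-1)},&d\ge3.\end{cases}$$

*Proof of Theorem 2.* We build plants from a prescribed storage function. Put $\mu=M/(2\sqrt m)$ and consider one channel. Let $w,\chi$ be smooth functions supported in the unit ball of $\mathbb R^n$, with $0\le\chi\le1$, $\nabla w(0)=0$ and $\|\nabla w\|\le\mu/2$. Define
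$$p=\mu+\partial_nw,\qquad f=\mu+\frac{(\partial_nw)^2-2\sum_{i<n}x_{i+1}\partial_iw-\chi q}{2p},\qquad b=f-p. \tag{9}$$
Expanding the square gives
$$\ell=\mu^2+(a-b)^2+(1-\chi)q-2\frac{d}{dt}(\mu x_n+w). \tag{10}$$
Use this function in each channel. Call the result a *reference plant* if its Lipschitz constant is at most $L/2$.

Let the *dissipation* $E$ of a trajectory be the integral of $(a-b)^2+(1-\chi)q$, summed over the channels. Write $E_t$ for its value on $[0,t]$. Since $b$ and $\chi q$ are uniformly bounded,
$$\|x\|^2+\|\dot x\|^2\le C(1+\dot E).$$
Hence $\|x(t)\|^2\le C(1+E_t)$, and the path up to time $t$ has length at most $C(t+E_t)$. From (10), and by resting at the origin, we obtain
$$J_t\ge m\mu^2t+E_t/2-C,\qquad V_t\le m\mu^2t+C. \tag{11}$$

Suppose from now on that a controller has $R_T\le R$ on all of $\mathcal F$, where $R\ge1$. Its response on a reference plant then has $E_T\le CR$. The next lemma says that this response must also pass close to every cheap trajectory.

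**Lemma 4.** *Let $6\le t\le T$, and let $\delta_t$ be the distance to the response on $[0,t]$, truncated at one. Every trajectory $\Gamma$ of duration at most $t/2$ with endpoints in the unit ball satisfies*
$$\int_\Gamma\delta_t\le C_0\big(E(\Gamma)+R\big).$$

*Proof.* Subtract $\kappa\delta_t$ from the first component of $f$, where $\kappa=\min\{L/2,\mu/4\}$. The new plant belongs to $\mathcal F$. The controller has the same response and cost on it up to time $t$.

In the first channel, $u=a-b-p$ and $p\ge\mu/2$. The running cost of any trajectory therefore changes by
$$2\kappa\delta_tu+\kappa^2\delta_t^2\le(a-b)^2-\mu\kappa\delta_t/2. \tag{12}$$

On the new plant, a competitor can go to the origin, wait, run $\Gamma$, and join the response at time $t$. It copies the response afterwards. By (F1), (10) and (12), its cost up to time $t$ is at most
$$m\mu^2t+2E(\Gamma)-\frac{\mu\kappa}2\int_\Gamma\delta_t+CR.$$
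The response costs at least $m\mu^2t-C$, and it exceeds the competitor by at most $R$. ∎

**The case $d\ge3$.** Choose a linear function $b_*$ such that $y^{(n)}=b_*(x)$ has distinct eigenvalues on the imaginary axis. This flow preserves volume and a positive-definite quadratic form.

With $\chi=1$, the condition $b=b_*$ is a first-order equation for $w$. It holds at $x=0$, $\nabla w=0$, and its derivative there with respect to $\partial_nw$ is $-1$. The local existence theorem for noncharacteristic data [15, §3.2] gives a smooth solution with $w=0$ on $\{x_n=0\}$ and $\nabla w(0)=0$.

Cut this solution off at a small scale $\rho$, and take $\chi(x)=\chi_0(x/\rho)$ for a fixed cutoff $\chi_0$ equal to one near zero. Then $\nabla w=O(\rho)$ and $\nabla^2w=O(1)$, so (9) gives $\nabla f=O(\rho)$. For small $\rho$, this is a reference plant. A small product $\Omega$ of invariant ellipsoids is filled with trajectories of zero dissipation.

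Average Lemma 4, with $t=T$, over these trajectories. The mean of $\delta_T$ on $\Omega$ is at most $CR/T$. We may assume $R\le T$, so the response has length at most $CT$. For $h\le1$, its $h$-neighborhood has volume at most $CTh^{d-1}$. With $h=cT^{-1/(d-1)}$, this is less than half the volume of $\Omega$. Hence $R\ge cTh$, as claimed.

**The case $d=2$.** Write $x=(y,v)$ and assume $R\le\log^2T$, since otherwise there is nothing to prove. We use about $\log T$ strips of slow motion. In each strip, narrow bundles of cheap trajectories open into wide regions and close again. Lemma 4 forces the controller to explore these regions, and their placement makes it pay separately at each resolution.

Put $\Lambda=\lceil\log^5T\rceil$ and $\sigma_k=\Lambda^{-2k-2}$. Let $\bar k$ be the largest integer with $\sigma_{\bar k}\ge T^{-1/50}$, and write $\sigma=\sigma_{\bar k}$. Let $r$ range over the integer powers of $8$ in $[T^{-1/4},T^{-1/8}]$, and put $\lambda=\sqrt r$. As $T\to\infty$, uniformly in $r$,
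$$\lambda\Lambda^{6\bar k}\le\lambda\sigma^{-3}=o(1),\qquad \bar k\ge c\log T/\log\log T. \tag{13}$$

In the strip $S=[0,2\rho]\times(r,8r)$, use the coordinates $\xi=y/\lambda$ and $\eta=v/r$. The small constant $\rho$ is fixed below. Choose a multiple $N$ of $2\Lambda^{\bar k}$ with $\rho/2\le N\lambda\le\rho$. For $0\le j<N$, let $j_0,j_1,\dots$ be the base-$\Lambda$ digits of $j$, lowest first. In the manner of van der Corput's digit reversal, set
$$\omega_j=2+\sum_{k<\bar k}j_k\sigma_k.$$

Fix two smooth functions. The step $H$ is zero on $(-\infty,0]$ and one on $[1,\infty)$, with $0\le H'\le2$. The bump $\theta$ takes values in $[0,1]$, is supported in $[1/4,3/4]$, and equals one on $[3/8,5/8]$.

In the column $j\le\xi\le j+1$, define the *label* $\alpha$ of a point by
$$\eta=\Psi(\xi,\alpha)=\alpha+\theta(\xi-j)\left[H\Big(\frac{\alpha-\omega_j}{\sigma}\Big)-H\Big(\frac{\alpha-4}4\Big)\right].$$
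Outside the columns, put $\Psi=\alpha$. The label is well defined because $\Psi_\alpha\ge1/2$.

The *core* of column $j$ is the set where $\xi-j\in[3/8,5/8]$ and $\alpha\in[\omega_j,\omega_j+\sigma]$. Its labels lie in $[2,3]$. In the $(y,v)$-plane it is a rectangle with sides $\lambda/4$ and $(1+\sigma)r$.

Set $b_0=\lambda^3\eta\Psi_\xi$ in each strip and $b_0=0$ elsewhere. This function is smooth. Along any trajectory in a strip,
$$\dot\xi=\lambda\eta,\qquad a-b_0=r\Psi_\alpha\dot\alpha. \tag{14}$$
In particular, changing the label by $\Delta$ in time $t$ requires
$$\int(a-b_0)^2\ge r^2\Delta^2/(4t). \tag{15}$$

We now realize $b_0$, up to a small error, by a reference plant. Let $\chi$ be a cutoff at scale $\rho$ that equals one on $[-2\rho,2\rho]^2$. Put $\phi(y)=\sqrt{\mu^2-q_1y^2}$ and
$$w=\chi\cdot\Big[v(\phi(y)-\mu)-\int_0^vb_0(y,v')\,dv'\Big].$$
Without the integral, both $\nabla w$ and $\nabla f$ are $O(\rho)$. Fix $\rho$ so that they are at most $\mu/4$ and $L/4$, respectively.

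By implicit differentiation, the derivatives of $\eta\Psi_\xi$ in $(\xi,\eta)$ of order at most two are $O(\sigma^{-3})$. Thus $b_0,\partial_vb_0,\partial_yb_0,\partial_y^2b_0$ are all $O(\lambda\sigma^{-3})$. By (13), the integral tends to zero in $C^2$ on the support of $\chi$. For large $T$, (9) is therefore a reference plant.

On $[-2\rho,2\rho]^2$ we have $p=\phi-b_0$, and (9) gives
$$2p(b-b_0)=b_0^2-q_2v^2-2v\,\partial_yw.$$
Since $|b_0|\le C\lambda^3\le|v|$ in each strip and $|\partial_yw|\le C|v|$, it follows that
$$|b-b_0|\le Cv^2\quad\text{on }[-2\rho,2\rho]^2. \tag{16}$$

Fix a strip $S$. For $0\le k<\bar k$, define
$$g_k=\lambda^5\sigma_k^2\Lambda^{-k}=\lambda^5\Lambda^{-5k-4},\qquad t_k=\frac{\Lambda^{k+1/2}}{\lambda g_k}.$$
By (13), $r^{-3}\le t_k\le r^{-4}\le T$. For a time interval $I$, let $P(I)$ be the length of the response inside the cores of $S$, divided by $\lambda$. Let $E_S(I)$ be its dissipation inside $S$. The next two lemmas compare the price of exploration with the amount required.

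**Lemma 5.** *For every interval $I\subset[0,t_k]$, we have $g_kP(I)\le CE_S(I)+o(1)$, uniformly in $r$ and $k$.*

*Proof.* Let $\alpha,\alpha'$ be labels in the cores of columns $j<j'$, with $e=j'-j\le\Lambda^{k+1}/2$. We claim that
$$|\alpha-\alpha'|^2/e\ge\sigma_k^2/(4\Lambda^k). \tag{17}$$
The lowest digit in which $j$ and $j'$ differ has index $i\le k$. The higher digits and the width $\sigma$ contribute at most $\Lambda\sum_{l>i}\sigma_l\le\sigma_i/2$. Hence $|\alpha-\alpha'|\ge|j_i-j_i'|\sigma_i/2$.

If $i<k$, then $\sigma_i\ge\Lambda^2\sigma_k$, which gives (17). If $i=k$, then $e=l\Lambda^k$ with $1\le l\le\Lambda/2$, and $|j_k-j_k'|\ge l$. This also gives (17).

Divide $I$ into windows of length at most $\Lambda^{k+1}/(32\lambda)$. In one window, let $G$ be the integral of $(a-b_0)^2$ over the times spent in $S$. A *passage* is a maximal time interval spent in one open cell $\{j<\xi<j+1,\ 1<\eta<8\}$ that meets its core. Mark one visit to the core in each passage. Between consecutive marks there are two possibilities.

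- The state stays in the band $1<\eta<8$. It then advances by $e$ columns, with $1\le e\le\Lambda^{k+1}/2$, in time at most $2e/\lambda$. By (15) and (17), this adds at least $g_k/32$ to $G$.
- The state leaves the band. Before that, its label changes by at least one. By (15), this adds at least $\lambda^5/(4\Lambda^{k+1})\ge g_k$ to $G$.

In both cases the piece considered lies in $S$, since it advances in $y$ by at most $\lambda\Lambda^{\bar k}<\rho$. Thus there are at most $1+32G/g_k$ passages.

A passage lasts at most $1/\lambda$, and during it $\|\dot x\|\le Cr+(a-b_0)^2/r$. Since $g_k\le r\lambda$, the window contributes at most $C(1+G/g_k)$ to $P$. By (16) and (13),
$$G\le2E_S+Cr^4\Lambda^{k+1}/\lambda\le2E_S+Cg_k,$$
where $E_S$ is taken over the window. There are at most $1+32\Lambda^{-1/2}/g_k$ windows. Summing over them proves the lemma. ∎

**Lemma 6.** *For large $T$, we have $g_kP([0,t_k])\ge c$, uniformly in $r$ and $k$.*

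*Proof.* Let $A$ be a large constant and put $h=A\lambda g_k=o(r)$. Write $P=P([0,t_k])$. Within this proof, $c$ and $C$ do not depend on $A$.

Shrink each core by one half about its center. These inner cores have total area at least $\rho r/32$. Take a maximal $2h$-separated set of points visited before $t_k$ that lie within $h$ of an inner core. The open discs of radius $h$ about these points are disjoint and lie in the cores. If there is more than one, each contains a length at least $h$ of the response. The part of the inner cores where $\delta_{t_k}<h$ therefore has area at most
$$Ch(h+\lambda P)=Ch^2+CAr\,g_kP.$$

Suppose that $Ag_kP$ is below a sufficiently small constant. Then the area integral of $\delta_{t_k}$ over the inner cores is at least $crh$. In each inner core, choose a horizontal segment maximizing $\int\delta_{t_k}\,dy$. It has a constant label $\alpha_j$. Let $\beta_j$ be the time integral of $\delta_{t_k}$ along it. The inner cores have height at most $r$, and the speed is at most $8r$, so
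$$\sum_j\beta_j\ge ch/r\ge cAg_kN.$$

Classify the columns by $j\bmod\Lambda^k$ and by the parity of $\lfloor j/\Lambda^{k+1}\rfloor$. Each class has $N_k=N/(2\Lambda^k)$ members. Choose a class with $\sum\beta_j\ge cAg_kN_k$.

Construct a trajectory across the columns that passes through the chosen segments of this class. Keep its label constant on the middle half of every column. Between consecutive members of the class, change the label at a constant rate in $\xi$ on the remaining parts, where $\Psi_\alpha=1$. By (14), a change $\Delta$ spread over $e$ columns contributes at most $C\lambda^5\Delta^2/e$ to $\int(a-b_0)^2$.

The class consists of blocks of $\Lambda$ members.

- Within a block, consecutive members have $e=\Lambda^k$ and $|\Delta|\le2\sigma_k$. Each such step contributes at most $Cg_k$.
- Between blocks, $e\ge\Lambda^{k+1}$ and $|\Delta|\le2\Lambda\sigma_k$. Each such step contributes at most $C\Lambda g_k$.

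The total is at most $Cg_kN_k$.

Close the trajectory through the region where $b_0=0$. Continue at constant speed to $y=\rho$, turn in $[\rho,2\rho]$, return with $v<0$, and turn again in $[-\rho,0]$. Piecewise constant accelerations of size $O(r^2)$ do this in time $O(1/r)$, with $|v|\le8r$. By (16) and (13), the resulting loop satisfies
$$E(\Gamma)\le Cg_kN_k+Cr^3\le Cg_kN_k,\qquad\int_\Gamma\delta_{t_k}\ge cAg_kN_k.$$

Fix $A$ so that $\int_\Gamma\delta_{t_k}-C_0E(\Gamma)\ge g_kN_k$. The loop can be repeated at least $crt_k$ times within time $t_k/2$. Lemma 4 then gives
$$C_0R\ge c\,rt_kg_kN_k\ge c\sqrt\Lambda.$$
For large $T$, this contradicts $R\le\log^2T$. ∎

To finish the proof, let $1\le k<\bar k$. Since $g_k=\Lambda^{-5}g_{k-1}$ and $E_T\le CR$, Lemma 5 at level $k-1$ gives
$$g_kP([0,t_{k-1}])\le CR\Lambda^{-5}=o(1).$$
Lemma 6 therefore gives $g_kP([t_{k-1},t_k])\ge c$. Lemma 5 at level $k$ now yields
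$$E_S([t_{k-1},t_k])\ge c.$$
For a fixed strip, these time intervals do not overlap. The strips are disjoint, and there are at least $c\log T$ of them. Hence
$$CR\ge E_T\ge c(\bar k-1)\log T\ge c\,\frac{\log^2T}{\log\log T}.\qquad∎$$

### C. Convergence to an Optimal Solution

Following Gale [16], call a trajectory *good* if its regret, measured from its own initial state, is bounded in $T$. This notion of optimality remains meaningful when the infinite-horizon cost diverges.

**Theorem 3.** *Suppose that Assumption 1 holds and $d=2$. There is an $\epsilon_0>0$, depending only on $L,M,q_1,q_2$, such that for every deterministic controller, the response $x$ on some $f\in\mathcal F$ satisfies*
$$\limsup_{t\to\infty}\|x(t)-x^*(t)\|\ge\epsilon_0$$
*for every good trajectory $x^*$ of that plant.*

*Proof of Theorem 3.* Use the construction based on $b_*$ above, with $b_*=-x_1$, and cut $w$ off outside $\|x\|\le6\rho$. Choose $\chi$ equal to one on
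$$\Omega_1=\{\|x\|\le\rho\},\qquad\Omega_2=\{4\rho\le\|x\|\le5\rho\},$$
and equal to zero on the annulus $2\rho\le\|x\|\le3\rho$. For small $\rho$, this is a reference plant. Both $\Omega_1$ and $\Omega_2$ are filled with circular loops of zero dissipation. Put $\epsilon_0=\rho/3$.

In the annulus, $\dot E\ge c+(a-b)^2\ge c\|\dot x\|$, so each crossing dissipates at least a fixed amount. By (11), a good trajectory has finite dissipation. It therefore eventually stays in $\|x\|>2\rho$ or in $\|x\|<3\rho$.

Suppose that the conclusion fails for this plant. Then, after some time $t_0$, the response stays at distance at least $2\rho/3$ from one of $\Omega_1,\Omega_2$. Call that set $\Omega$. The path $D$ up to time $t_0$ is compact and has finite length, hence zero area. With $\kappa$ as in Lemma 4, define
$$\tilde f=f-\kappa\,\delta_{D\cup\Omega^c}\in\mathcal F.$$
The controller has the same response on $\tilde f$ for all time.

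Some circle in the interior of $\Omega$ is not contained in $D$. By the computation in (12), its mean cost under $\tilde f$ is less than $\mu^2$. By (11), a trajectory that eventually avoids $\Omega$ has mean cost at least $\mu^2$, so it is not good for $\tilde f$. Every good trajectory of $\tilde f$ thus returns to $\Omega$ at arbitrarily late times, while the response stays at distance at least $2\rho/3$ from $\Omega$. ∎

**Remark 1.** Good trajectories always exist. Averaging over the starting point of a nearly optimal loop gives $V_T\le\gamma T+C$. The bounded trajectories in the proof of Lemma 1 therefore have excess at most $C$ on every initial interval. A subsequence converges locally, together with the first $n$ derivatives of $y$, and its limit is good.

## IV. Examples

**Example 1.** Let $d=2$, $q_1=q_2=1$ and $f=1+x_1$. With an exact extended state, the conventional ADRC and the S-ADRC drive $x$ to zero. The time average of $u$ then tends to $-1$, so $J_T\ge T-o(T)$. Resting at $x_1=-1/2$ costs $1/2$ per unit time. Both controllers therefore have $R_T\ge T/2-o(T)$, whereas Theorem 1 gives $O(\log^2T)$.

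**Example 2.** With the same weights, let $f=1-|x_2|$. Every equilibrium costs at least one per unit time. The loop $y=\epsilon\sin t$, with $\epsilon>0$, has mean cost $1-4\epsilon/\pi+2\epsilon^2$. At $\epsilon=1/\pi$, this equals $1-2/\pi^2$. A controller that settles at the best set point thus also has linear regret, which is why loops must be compared.

**Example 3.** The two-mass system in [9] has $n=m=2$. For the class $\mathcal F$ with these dimensions, Theorems 1 and 2 show that the least worst-case regret has order exactly $T^{2/3}$. With $m\ge2$ coupled second-order channels, the order is $T^{(2m-2)/(2m-1)}$.

## V. Conclusions

For deterministic control of time-invariant Lipschitz plants with an exact extended state, the least worst-case regret of scalar second-order systems was shown to be $(\log T)^{2-o(1)}$. It is polynomial for every higher-order or multi-variable system of the form (1), and its order was found exactly for $d\ge4$. In the scalar second-order class, no deterministic controller can guarantee to remain near an optimal solution.

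A factor $\log\log T$ remains between the bounds for $d=2$, and a factor $\sqrt{\log T}$ for $d=3$. The upper bounds do not address computational effort, measurement noise or finite observer bandwidth. The lower bounds do not cover randomized controllers.

## References

[1] N. M. Boffi, S. Tu, and J.-J. E. Slotine, "Regret bounds for adaptive nonlinear control," arXiv:2011.13101, 2020.

[2] J. Carruth, M. F. Eggl, C. Fefferman, C. W. Rowley, and M. Weber, "Controlling unknown linear dynamics with bounded multiplicative regret," *Rev. Mat. Iberoam.*, vol. 38, pp. 2185–2216, 2022.

[3] J. Wang et al., "Logarithmic regret for nonlinear control," arXiv:2501.10261, 2025.

[4] L. Treven, J. Hübotter, B. Sukhija, F. Dörfler, and A. Krause, "Efficient exploration in continuous-time model-based reinforcement learning," arXiv:2310.19848, 2023.

[5] B. Sukhija, L. Treven, F. Dörfler, S. Coros, and A. Krause, "NeoRL: Efficient exploration for nonepisodic RL," arXiv:2406.01175, 2024.

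[6] L. F. Yang, C. Ni, and M. Wang, "Learning to control in metric space with optimal regret," arXiv:1905.01576, 2019.

[7] A. P. Vinod, A. Israel, and U. Topcu, "On-the-fly control of unknown nonlinear systems with sublinear regret," arXiv:2206.11103, 2022.

[8] B.-Z. Guo and Z.-L. Zhao, "On the convergence of an extended state observer for nonlinear systems with uncertainty," *Syst. Control Lett.*, vol. 60, 2011.

[9] A. Shakouri and M. R. Emami, "Suboptimal control of unknown second-order nonlinear systems with guaranteed global convergence," arXiv:2002.10023.

[10] E. Even-Dar, S. Mannor, and Y. Mansour, "Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems," *J. Mach. Learn. Res.*, vol. 7, 2006.

[11] R. Ortner, "Online regret bounds for Markov decision processes with deterministic transitions," *Theor. Comput. Sci.*, vol. 411, 2010.

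[12] Z. Artstein and I. Bright, "Periodic optimization suffices for infinite horizon planar optimal control," *SIAM J. Control Optim.*, vol. 48, 2010.

[13] A. S. Nemirovsky and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[14] R. M. Dudley, "The speed of mean Glivenko–Cantelli convergence," *Ann. Math. Statist.*, vol. 40, 1969.

[15] L. C. Evans, *Partial Differential Equations*, 2nd ed. American Mathematical Society, 2010.

[16] D. Gale, "On optimal development in a multi-sector economy," *Rev. Econ. Stud.*, vol. 34, 1967.
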